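# On Asymptotic Symmetry and Strong Convergence of the Generalized Proximal Point Algorithm in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

Butnariu, Iusem and Zălinescu proved strong convergence of the Bregman proximal point algorithm for totally convex objectives and kernels that are uniformly convex and uniformly smooth on bounded sets. We replace total convexity of the objective by an approximate symmetry of its lowest sublevel sets, remove the uniformity assumptions on the kernel, and prove a converse. A lower semicontinuous convex function attaining its minimum on a reflexive Banach space has this symmetry if and only if the algorithm, with relative errors allowed and nonsummable step sizes, converges strongly for every Fréchet differentiable, totally convex kernel satisfying the usual domain and boundedness conditions. Another equivalent property is strong convergence of the error-free algorithm, for every such kernel, on all direct sums of two convex increasing transforms of the function.

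Keywords: Asymptotic symmetry, total convexity, Bregman distance, generalized proximal point algorithm, strong convergence

2020 Mathematics Subject Classification: Primary: 90C25, 90C48, Secondary: 46N10, 47J25

## 1. Introduction

Our purpose is to identify the property of a convex function $g$ which makes the iteration
$$x^{k+1}=\arg\min\{g(x)+\omega_kD_f(x,x^k)\}\tag{1}$$
and its inexact version converge in norm, whatever the kernel $f$ of the Bregman distance $D_f$. This method is due to Censor and Zenios [12] and was carried over to Banach spaces in [9]. The general weak convergence theorems require either a unique minimizer or a weak continuity property of $f'$ (see [8], [9]). Strong convergence can fail even in Hilbert space, as Güler [16] showed; see [2] for a simpler example and [3] for a recent one concerning accelerated methods. It can be enforced by adding projection steps [21]. For the unmodified method, Butnariu, Iusem and Zălinescu [11, Theorem 4.5] obtained it when $g$ is totally convex, $\{\omega_k\}$ is bounded, and $f$ is uniformly convex and uniformly smooth on bounded subsets of $\operatorname{dom}g$.

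Other sufficient conditions look quite different from total convexity. In Hilbert space, gradient flows converge strongly if the solution set has interior points [4], if $g$ is even [7], or if $g$ satisfies Okochi's generalized evenness condition [20]. Results for the classical proximal point algorithm are in [5] and [18]. For nonquadratic kernels, Jin and Zhong [17] treat powers of the residual norm of a solvable linear equation. Nguyen [19, Proposition 2.12] characterizes strong convergence of a given sequence by the vanishing of its Bregman distance to the solution set, under a sequential consistency assumption on $f$. These results leave three questions.

1) Is there one property of $g$ which contains total convexity, evenness and the interior point condition, and which gives strong convergence without any symmetry or uniformity of the kernel?

2) Can this property be chosen so that it is also necessary?

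3) Is it enough that $(\partial g)^{-1}$ be single valued near $0$, as conjectured for maximal monotone operators in [11, Subsection 4.7]?

In Section 2 we introduce such a property, called asymptotic symmetry. Theorem 3.3 answers question 1) in every reflexive space and contains the convergence assertion of [11, Theorem 4.5]. It applies, for instance, to convex polynomials and to inconsistent $L^q$ residual problems, whenever a minimizer exists. Our main result, Theorem 4.3, answers question 2) when convergence is required for all kernels. Asymptotic symmetry is then necessary for the inexact method applied to $g$, and for the exact method applied to direct sums of transforms of $g$. Subsection 4.4 shows that the direct sums cannot be omitted from the second statement. Subsection 4.5 answers question 3) in the negative.

## 2. Asymptotic Symmetry Versus Total Convexity

**2.1.** Throughout, $X$ is a real reflexive Banach space with closed unit ball $B$, and $g:X\to(-\infty,+\infty]$ is an *objective*: a proper, lower semicontinuous, convex function with a nonempty set $S$ of minimizers. We put $m=\min g$ and $s_+=\max\{s,0\}$. Products of spaces carry the maximum norm.

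For a proper convex function $f$ with right directional derivative $f^\circ$, and $x,y\in\operatorname{dom}f$, let
$$D_f(y,x)=f(y)-f(x)-f^\circ(x,y-x),$$
$$\nu_f(x,t)=\inf\{D_f(y,x):y\in\operatorname{dom}f,\ \|y-x\|=t\}.$$
One calls $f$ *totally convex at* $x$ if $\nu_f(x,t)>0$ for all $t>0$. We have $\nu_f(x,ct)\ge c\nu_f(x,t)$ for $c\ge1$ by [10, Proposition 1.2.2]. Thus total convexity at $x$ implies that $D_f(\cdot,x)$ is coercive and that $y_n\to x$ whenever $D_f(y_n,x)\to0$.

**2.2.** Fix $z\in S$. For $t\ge0$ the set
$$A_t=A_t(z)=\{d\in B:g(z+d)\le m+t\}$$
is convex and weakly compact, and it contains $0$. By convexity,
$$g(y)\le m+t,\quad R\ge\max\{1,\|y-z\|\}\quad\Longrightarrow\quad (y-z)/R\in A_t.\tag{2}$$

We call $g$ *asymptotically symmetric* if for every $\varepsilon>0$ there are $K,\tau>0$ such that
$$A_t\subseteq K(A_0-A_t)+\varepsilon B\tag{3}$$
for all $t\in(0,\tau]$. When $S=\{z\}$, this says that a fixed multiple of $-A_t$ covers $A_t$ up to $\varepsilon$. If $T\subseteq(0,+\infty)$, $\inf T=0$, and (3) is required only for $t\in T\cap(0,\tau]$, we call $g$ asymptotically symmetric *along* $T$.

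For $v\in X^*$ put
$$\sigma_t(v)=\max_{d\in A_t}\langle v,d\rangle,\qquad \alpha_t(v)=\sigma_0(v)+\sigma_t(-v).$$
Both functions are nonnegative, sublinear in $v$ and nondecreasing in $t$. Also, $|\langle v,a\rangle|\le\alpha_t(v)$ for $a\in A_0$.

**Lemma.** *(i) For every $v$, $\sigma_t(v)\to\sigma_0(v)$ as $t\searrow0$.*

*(ii) If $\sigma'_t,\alpha'_t$ correspond to another point $z'\in S$ and $R=1+\|z'-z\|$, then $\alpha'_t\le R\alpha_t$ and $\sigma'_t\le R(\sigma_t+\alpha_t)$.*

*(iii) The function $g$ is asymptotically symmetric along $T$ if and only if, for all $t_n\in T$ with $t_n\to0$ and all bounded sequences $\{v_n\}$ in $X^*$,*
$$\alpha_{t_n}(v_n)\to0\quad\Longrightarrow\quad\sigma_{t_n}(v_n)\to0.\tag{4}$$
*In particular, the property does not depend on $z$.*

**Proof.** Assertion (i) follows from weak compactness and $A_0=\bigcap_{t>0}A_t$. By (2), the vector $a=(z'-z)/R$ lies in $A_0(z)$, and $A_t(z')\subseteq R(A_t(z)-a)$ for all $t\ge0$. This gives (ii).

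The right side of (3) is convex and weakly compact. Hence (3) is equivalent to $\sigma_t\le K\alpha_t+\varepsilon\|\cdot\|$, and so asymptotic symmetry along $T$ implies (4). If it fails for some $\varepsilon$, there are $t_n\in T\cap(0,1/n]$ and unit vectors $v_n$ with
$$1\ge\sigma_{t_n}(v_n)>n\alpha_{t_n}(v_n)+\varepsilon,$$
and (4) fails. Finally, (ii), used in both directions, shows that (4) is independent of $z$. □

**2.3.** The next result places the conditions recalled in the Introduction inside this class.

**Proposition.** *An objective $g$ is asymptotically symmetric in each of the following cases:*

*(i) Every bounded minimizing sequence $\{y_n\}$ has $\operatorname{dist}(y_n,S)\to0$. This holds if $g$ is totally convex at one minimizer.*

*(ii) $S$ has nonempty interior.*

*(iii) There is $z\in S$ such that, for every $\varepsilon>0$, some $c\in(0,1]$ satisfies $g(z-cd)\le g(z+d)$ whenever $\varepsilon\le\|d\|\le1$.*

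*(iv) $g(x)=P(x)+\sum_{i=1}^N\|L_ix-b_i\|_{q_i}^{q_i}$, where $P$ is a continuous convex polynomial, $1<q_i<\infty$, the operators $L_i:X\to L^{q_i}(\Omega_i)$ are bounded and linear, and $b_i\in L^{q_i}(\Omega_i)$.*

**Proof.** (i) Let $t_n\to0$, let $\{v_n\}$ be bounded, and let $d_n\in A_{t_n}$ attain $\sigma_{t_n}(v_n)$. There are $s_n\in S$ with $\|z+d_n-s_n\|\to0$. Eventually $(s_n-z)/2\in A_0$, so $\sigma_{t_n}(v_n)\le2\alpha_{t_n}(v_n)+o(1)$ and (4) holds. The assertion on total convexity follows from $D_g(y,z)\le g(y)-m$ for $z\in S$.

(ii) For $z\in\operatorname{Int}S$ we have $B\subseteq KA_0$ for some $K$.

(iii) If $d\in A_t$, then $d\in\varepsilon B$ or $-cd\in A_t$. Thus (3) holds with $K=1/c$.

(iv) Fix $z\in S$. As $g'(z)=0$, the function $E(d)=g(z+d)-m$ is the sum of the first order Taylor remainders at $z$ of the terms of $g$. We show that $E(-d)\le CE(d)$ for some $C\ge1$. Convexity then gives $E(-d/C)\le E(d)$, so that (iii) applies.

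The polynomial $\pi(s)=D_P(z+sd,z)$ has degree at most $\deg P$ and satisfies $0\le\pi\le\pi(1)$ on $[0,1]$. Equivalence of norms on polynomials of bounded degree gives $\pi(-1)\le C\pi(1)$, with $C$ independent of $d$.

For the other terms let
$$e(a,b)=|a+b|^q-|a|^q-q|a|^{q-1}(\operatorname{sgn}a)\,b.$$
The ratio $e(1,-b)/e(1,b)$ is continuous for $b\ne0$ and tends to $1$ as $b\to0$ and as $|b|\to\infty$. It is therefore bounded. By homogeneity, $e(a,-b)\le Ce(a,b)$ for all real $a,b$. Integration completes the proof. □

**2.4.** Let $\Phi$ be the set of convex, strictly increasing functions $\varphi:[0,+\infty)\to[0,+\infty)$ with $\varphi(0)=0$. They are homeomorphisms of $[0,+\infty)$, and we set $\varphi(+\infty)=+\infty$.

**Lemma.** *If $g$ is asymptotically symmetric and $\varphi\in\Phi$, then $\varphi\circ(g-m)$ is asymptotically symmetric. If $g_1,g_2$ are asymptotically symmetric, so is their direct sum $(x_1,x_2)\mapsto g_1(x_1)+g_2(x_2)$.*

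**Proof.** The first operation only relabels the sets $A_t$. For the second, let $A_t$ correspond to the direct sum, and let $Q_t$ be the product of the sets corresponding to $g_1$ and $g_2$. Then $A_0=Q_0$ and $A_t\subseteq Q_t\subseteq2A_t$. Given $\varepsilon$, choose $K,\tau$ serving both functions. For $0<t\le\tau$,
$$A_t\subseteq K(Q_0-Q_t)+\varepsilon B\subseteq2K(A_0-A_t)+\varepsilon B.\qquad\square$$

## 3. Strong Convergence for Asymptotically Symmetric Objectives

**3.1.** A *kernel for* $g$ is a lower semicontinuous convex function $f:X\to(-\infty,+\infty]$ satisfying the three conditions under which the algorithm is defined in [11, Subsection 4.5]:

(a) $\operatorname{dom}g\subseteq\operatorname{Int}(\operatorname{dom}f)$;

(b) the sets $\{y\in\operatorname{dom}g:D_f(x,y)\le r\}$, where $x\in\operatorname{dom}g$ and $r>0$, are bounded;

(c) $f$ is Fréchet differentiable and totally convex at each point of $\operatorname{dom}g$.

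We call a kernel *regular* if it is finite on $X$, is uniformly convex on bounded sets, and has a derivative which is uniformly continuous on bounded sets.

We always assume that $\omega_k>0$ and $\sum_k\omega_k^{-1}=\infty$, and we write $p_k=f'(x^k)$. An *exact orbit* is a sequence generated by (1) from some $x^0\in\operatorname{dom}g$. It is well defined, because the function minimized in (1) is lower semicontinuous, coercive and strictly convex on its domain. By the sum rule, (1) is equivalent to $\omega_k(p_k-p_{k+1})\in\partial g(x^{k+1})$.

An *inexact orbit* is a sequence in $\operatorname{dom}g$ such that
$$\omega_k(p_k-p_{k+1})\in\partial_{\varepsilon_k}g(x^{k+1}),\qquad0\le\varepsilon_k\le\omega_kD_f(x^{k+1},x^k),\tag{5}$$
where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. Exact orbits are included. This is a relative error rule of the kind introduced by Solodov and Svaiter [22], with the tolerance allowed to equal $1$.

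We shall use the three point identity of Chen and Teboulle [13]:
$$D_f(y,x)=D_f(y,z)+D_f(z,x)+\langle f'(z)-f'(x),y-z\rangle.\tag{6}$$
It shows that (5) holds for some $\varepsilon_k$ if and only if
$$g(x^{k+1})-g(y)\le\omega_k\,[D_f(y,x^k)-D_f(y,x^{k+1})]\quad\text{for all }y\in\operatorname{dom}g.\tag{7}$$
So inexact orbits are precisely the sequences satisfying the usual descent estimate of proximal methods.

They include the Bregman proximal gradient iterates of [1], [8]. Indeed, let $g=g_1+g_2$, where $g_1$ is lower semicontinuous and convex, $g_2$ is convex and Fréchet differentiable on $X$, and $D_{g_2}\le\omega_kD_f$ on $\operatorname{dom}g\times\operatorname{dom}g$. These iterates are defined by
$$\omega_k(p_k-p_{k+1})\in\partial g_1(x^{k+1})+g_2'(x^k).$$
They satisfy (5) with $\varepsilon_k=D_{g_2}(x^{k+1},x^k)$.

**3.2.** The following elementary fact takes the place of the uniformity assumptions on $f$.

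**Lemma.** *Let $f$ be a kernel for $g$ and let $z,x^k\in\operatorname{dom}g$. If $\{D_f(z,x^k)\}$ is bounded, so are $\{x^k\}$ and $\{f'(x^k)\}$. If $D_f(z,x^k)\to0$, then $x^k\to z$.*

**Proof.** Take $y=z+e$ in (6) and use $D_f(y,x)\ge0$. For small $\rho>0$ this gives
$$\rho\|f'(x)-f'(z)\|\le D_f(z,x)+\sup_{\|e\|\le\rho}D_f(z+e,z).\tag{8}$$
The supremum is $o(\rho)$ by Fréchet differentiability. The first assertion follows from (b) and (8). If $D_f(z,x^k)\to0$, then (8) gives $f'(x^k)\to f'(z)$. Hence
$$D_f(x^k,z)\le\langle f'(x^k)-f'(z),x^k-z\rangle\to0,$$
and total convexity at $z$ applies. □

**3.3.** Like Bruck's proof for even functions [7], the next argument compares the iterates with points whose value does not exceed that of a later iterate. Here the comparison is used to verify the premise of (4).

**Theorem.** *Let $f$ be a kernel for the objective $g$. Suppose that either*

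*(I) $g$ is asymptotically symmetric and $\{x^k\}$ is an inexact orbit, or*

*(II) $g$ is asymptotically symmetric along some set $T$ and $\{x^k\}$ is an exact orbit.*

*Then $\{x^k\}$ converges strongly to a minimizer $x^*$ of $g$. The values $g(x^k)$ are nonincreasing and, for $k\ge1$,*
$$g(x^k)-m\le D_f(x^*,x^0)\Big/\sum_{i<k}\omega_i^{-1}.$$

**Proof.** Put $\gamma_k=g(x^k)-m$. Taking $y=x^k$ in (7) shows that $\{\gamma_k\}$ is nonincreasing. Then (7) yields
$$D_f(y,x^k)\le D_f(y,x^i)\qquad\text{if } i\le k\text{ and }g(y)\le g(x^k).\tag{9}$$
Dividing (7) by $\omega_k$ and summing, we get
$$\gamma_k\sum_{i<k}\omega_i^{-1}\le D_f(s,x^0)\qquad(s\in S).$$
This gives the estimate of the values and shows that $\gamma_k\to0$. By (9) and Lemma 3.2, the sequences $\{x^k\}$ and $\{p_k\}$ are bounded, and it suffices to find $z\in S$ with $\liminf_kD_f(z,x^k)=0$. If some $\gamma_k$ vanishes, $z=x^k$ will do. Assume from now on that all $\gamma_k$ are positive, and put $T=(0,+\infty)$ in case (I).

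We choose $t_j\in T$ with $t_j\to0$, and indices $n_j,k_j\to\infty$, such that
$$\gamma_{n_j}\le t_j\le\gamma_{k_j},\qquad\langle p_{n_j}-p_{k_j},x^{n_j}-s\rangle\le0\quad(s\in S).\tag{10}$$
In case (I), take $n_j=k_j=j$ and $t_j=\gamma_j$. In case (II), take any $t_j\in T\cap(0,\gamma_0)$ tending to $0$, let $n_j$ be the first index with $\gamma_{n_j}\le t_j$, and put $k_j=n_j-1$. The last inequality in (10) then holds because $\omega_{k_j}(p_{k_j}-p_{n_j})\in\partial g(x^{n_j})$.

After passing to a subsequence, $\{k_j\}$ is increasing, $x^{n_j}\rightharpoonup z$ and $p_{k_j}\rightharpoonup p$. Weak lower semicontinuity gives $z\in S$. We use this point in the definition of $A_t$, and set
$$v_j=p_{k_j}-p,\qquad\delta_j=D_f(z,x^{k_j})-\lim_kD_f(z,x^k).$$
Thus $v_j\rightharpoonup0$ and $\delta_j\searrow0$. If $i\le j$ and $d\in A_{t_j}$, then (9) and (10) give $D_f(z+d,x^{k_j})\le D_f(z+d,x^{k_i})$. Expanding both sides by (6), we obtain
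$$\langle v_i-v_j,d\rangle\le\delta_i-\delta_j\le\delta_i\qquad(i\le j,\ d\in A_{t_j}).\tag{11}$$

For fixed $d\in A_0$, let $j\to\infty$ in (11). It follows that $\sigma_0(v_i)\le\delta_i$.

Next, let $d_j\in A_{t_j}$ attain $\sigma_{t_j}(-v_j)$. Choose a subsequence along which $\sigma_{t_j}(-v_j)$ tends to its upper limit and $d_j$ converges weakly to some $d$. By (11), for every $i$,
$$\limsup_j\sigma_{t_j}(-v_j)\le\delta_i-\langle v_i,d\rangle.$$
The right side tends to $0$ as $i\to\infty$. Hence $\alpha_{t_j}(v_j)\to0$, and (4) gives $\sigma_{t_j}(v_j)\to0$.

By (2) and (10), there is $R\ge1$ with $(x^{n_j}-z)/R\in A_{t_j}$ for all $j$. Using (10) once more,
$$
\begin{aligned}
D_f(z,x^{n_j})&\le\langle p_{n_j}-f'(z),x^{n_j}-z\rangle\\
&\le R\sigma_{t_j}(v_j)+\langle p-f'(z),x^{n_j}-z\rangle\longrightarrow0.\qquad\square
\end{aligned}
$$

**3.4.** Together with Proposition 2.3(i), this gives the convergence assertion of [11, Theorem 4.5] without closedness of $\operatorname{dom}g$, boundedness of $\{\omega_k\}$, or uniform convexity and smoothness of $f$. The inequality underlying the error estimate of that theorem also remains valid, since every exact orbit satisfies
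$$\nu_g(x^*,\|x^{k+1}-x^*\|)\le g(x^{k+1})-m\le\omega_k\|p_k-p_{k+1}\|\,\|x^{k+1}-x^*\|.$$

The other parts of Proposition 2.3 allow objectives which are totally convex at no point. For example, all inexact orbits for $\|Lx-b\|_q^q$, $1<q<\infty$, converge strongly as soon as a minimizer exists. The operator $L$ need not be injective or have closed range, and $Lx=b$ need not be solvable. By Lemma 2.4, different types of objectives may also be combined in a direct sum, with a kernel that couples the variables.

## 4. Construction of Kernels and Necessity of Asymptotic Symmetry

**4.1.** To prove the converse, we first choose the iterates and then fit a kernel to them. Treating the kernel as an unknown of an interpolation problem is an idea used in finite dimensions in [15]. The gluing by an implicit equation used below is a familiar device in renorming theory.

We need two renorming theorems (see [14, Chapters IV and VII]). Every reflexive space has an equivalent norm which is locally uniformly convex and Fréchet differentiable. Every superreflexive space has one which is uniformly convex and uniformly smooth. For the first kind of norm, $h=\frac12\|\cdot\|^2$ is $C^1$ and totally convex at every point [11, Subsection 2.4]. For the second kind, $h$ is uniformly convex and $h'$ is uniformly continuous on bounded sets [11, Subsection 4.5].

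**Lemma.** *Let $Z$ be reflexive, let $\{x^j\}_{j\ge0}$ be bounded in $Z$, let $p_j\rightharpoonup0$ in $Z^*$, and let $\beta_j\ge\frac12$. Put $\ell_j=\langle p_j,\cdot\rangle-\beta_j$. Suppose that, for some numbers $\kappa_i\in(0,\frac18]$,*
$$\ell_j(x^j)\ge\tfrac14,\qquad\ell_i(x^j)\le\ell_j(x^j)-2\kappa_i\quad(i\ne j).\tag{12}$$
*Then there is a $C^1$ function $f:Z\to\mathbb R$, which is a kernel for every objective on $Z$, such that*
$$f(x^j)=\ell_j(x^j),\qquad f'(x^j)=p_j\qquad(j\ge0).\tag{13}$$
*If $Z$ is superreflexive and $\inf_i\kappa_i>0$, then $f$ can be chosen regular.*

**Proof.** Use a norm of the first kind. For $i\ge0$ let $f_i=\ell_i+\varepsilon_ih(\cdot-x^i)$, where $\varepsilon_i>0$, $\varepsilon_i\to0$, and $\varepsilon_ih(x^j-x^i)\le\kappa_i$ for all $j$. Put also $\kappa_{-1}=\frac18$ and $f_{-1}=\varepsilon_{-1}h$, with $\varepsilon_{-1}>0$ so small that $f_{-1}(x^j)\le\frac18$ for all $j$. By (12),
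$$f_i(x^j)\le f_j(x^j)-\kappa_i\qquad(j\ge0,\ i\ge-1,\ i\ne j).\tag{14}$$
Define
$$\theta_i(s)=(1+s/\kappa_i)_+^2,\qquad\Theta(x,r)=\sum_{i\ge-1}\theta_i(f_i(x)-r).$$

The functions $f_i$ are equi-Lipschitz on bounded sets, and $\limsup_if_i(x)\le-\frac12$ for each $x$. So every point has a neighborhood $U$ on which $f_i\le-\frac14$ for all large $i$. On $U\times(-\frac18,+\infty)$ the sum defining $\Theta$ therefore has finitely many nonzero terms, and $\Theta$ is $C^1$ there.

We have $\Theta(x,0)\ge1$ and $\Theta(x,r)\to0$ as $r\to\infty$. Moreover, $\partial\Theta/\partial r<0$ wherever $r\ge0$ and $\Theta>0$. Hence the equation $\Theta(x,f(x))=1$ determines a unique $f(x)\ge0$. By the implicit function theorem, $f$ is $C^1$ and
$$f'(x)=\sum_i\mu_if_i'(x),\qquad\mu_i=\frac{\theta_i'(f_i(x)-f(x))}{\sum_n\theta_n'(f_n(x)-f(x))}.$$
By (14), only the term $i=j$ is nonzero at $(x^j,f_j(x^j))$, and it equals $1$. This proves (13).

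Convexity of the functions $\theta_i$ and the equality $\Theta(y,f(y))=\Theta(x,f(x))$ give
$$\sum_i\mu_i\,[f_i(y)-f(y)-f_i(x)+f(x)]\le0.$$
Consequently,
$$f(y)-f(x)-\langle f'(x),y-x\rangle\ge\sum_i\mu_iD_{f_i}(y,x).$$
The weights $\mu_i$ depend only on $x$, and every $f_i$ is totally convex. Thus $f$ is convex and totally convex at every point.

No term of $\Theta(x,f(x))$ exceeds $1$, so $f\ge f_{-1}$. In particular, $f(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. This growth implies (b). Indeed, (8) uses only convexity and differentiability, and it bounds $\|f'(y)\|$ by a constant $C$ on $\{y:D_f(x,y)\le r\}$. On this set we then have $f(y)\le f(0)+C\|y\|$.

For the last assertion, use a norm of the second kind. Given $\varepsilon\in(0,1)$, put $q_j=p_j-\varepsilon h'(x^j)$ and let $e_j$ solve $h'(e_j)=q_j$. Then $\|e_j\|=\|q_j\|$ and $\langle q_j,e_j\rangle=2h(e_j)$. The affine functions
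$$a_j(x)=\ell_j(x)-\varepsilon\,[h(x^j)+\langle h'(x^j),x-x^j\rangle]+\varepsilon h(e_j)$$
have slopes $q_j$, and $F=\sup_ja_j$ is finite, convex and Lipschitz. Uniformly in $i$ and $j$,
$$a_i(x^j-\varepsilon e_j)=\ell_i(x^j)+O(\varepsilon).$$
Since $\inf_i\kappa_i>0$, we can fix $\varepsilon$ so small that $F$ and $a_j$ agree at $x^j-\varepsilon e_j$ for every $j$. Then $q_j\in\partial F(x^j-\varepsilon e_j)$.

Consider the convex function
$$E(x)=\min_{e\in Z}\{F(x-\varepsilon e)+\varepsilon h(e)\}.$$
The minimizer $e$ is characterized by $h'(e)\in\partial F(x-\varepsilon e)$, so its norm is at most the Lipschitz constant of $F$. Testing the minimum at $x+d$ with $e+d/\varepsilon$ gives
$$E(x+d)-E(x)-\langle h'(e),d\rangle\le\varepsilon D_h(e+d/\varepsilon,e)=o(\|d\|),$$
uniformly in $x$. As $E$ is convex, it is uniformly Fréchet differentiable with $E'(x)=h'(e)$, and so $E'$ is uniformly continuous.

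At $x^j$ the minimizer is $e_j$. Therefore $E'(x^j)=q_j$ and
$$E(x^j)=a_j(x^j)-\varepsilon\langle q_j,e_j\rangle+\varepsilon h(e_j)=\ell_j(x^j)-\varepsilon h(x^j).$$
The function $f=E+\varepsilon h$ satisfies (13). It is uniformly convex on bounded sets, and $f'$ is uniformly continuous on them. Since $f(y)/\|y\|\to\infty$, condition (b) follows as before. □

**4.2.** The data to be interpolated come from the failure of (4).

**Lemma.** *Suppose that $g$ is not asymptotically symmetric. After a translation of the variable and addition of a constant, we have $g(0)=m=0$, and there is $M\ge1$ with the following property. For every $\eta\in(0,1)$, with $\eta_j=\eta^24^{-j}$, there are weakly null sequences $\{y_j\}_{j\ge0}$ in $X$ and $\{v_j\}_{j\ge0}$ in $X^*$, bounded in norm by $M$, such that:*

*(i) the numbers $t_j=g(y_j)$ decrease and $0<t_j\le\eta_j$;*

*(ii) $\langle v_j,y_j\rangle=1$, and $|\langle v_i,y_j\rangle|\le\eta$ for $i\ne j$;*

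*(iii) for $i<j$ there is $w_{i,j}\in X^*$ with $\|w_{i,j}-v_i+v_j\|\le\eta_i$ and*
$$\langle w_{i,j},y\rangle\le\eta_i+\frac{\eta_i}{t_j}\,(g(y)-t_j)_+\qquad(y\in X).\tag{15}$$

**Proof.** By Lemma 2.2(iii) there are $\delta>0$, numbers $\tau_n\to0$, a bounded sequence $\{u_n\}$ in $X^*$, and $d_n\in A_{\tau_n}(z)$ such that
$$\alpha_{\tau_n}(u_n)\to0,\qquad\langle u_n,d_n\rangle\ge\delta.$$
We may assume that $d_n\rightharpoonup a\in A_0(z)$ and $u_n\rightharpoonup u$. Note that $\langle u_n,a\rangle\to0$.

Move the origin to $z+a\in S$, normalize $m=0$, and use the new origin to define $A_t$, $\sigma_t$ and $\alpha_t$. The points $y_n=d_n-a$ are weakly null, $\|y_n\|\le2$, and $t_n=g(y_n)\le\tau_n$. Lemma 2.2(ii) gives $\alpha_{t_n}(u_n)\to0$. Therefore $u$ vanishes on $A_0$, and $\alpha_{t_n}(-u)\to0$ by Lemma 2.2(i). Also, $\liminf_n\langle u_n-u,y_n\rangle\ge\delta$. For large $n$ define
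$$v_n=\frac{u_n-u}{\langle u_n-u,y_n\rangle}.$$
Then $v_n\rightharpoonup0$, $\langle v_n,y_n\rangle=1$ and $\alpha_{t_n}(v_n)\to0$. Eventually $t_n>0$, since $t_n=0$ would give $y_n/2\in A_0$ and $\alpha_{t_n}(v_n)\ge\frac12$. Let $M$ bound both sequences.

Given $\eta$, select a subsequence inductively, and relabel it, so that (i) and (ii) hold and
$$\alpha_{t_j}(v_j)\le\eta_j/3,\qquad\sigma_{t_j}(v_i)\le2\eta_i/3\quad(i<j).$$
The last requirement can be met by Lemma 2.2(i), because $\sigma_0(v_i)\le\eta_i/3$. It follows that $\sigma_{t_j}(v_i-v_j)\le\eta_i$ for $i<j$.

Put $C_j=\{y:g(y)\le t_j\}$. Since $A_{t_j}=C_j\cap B$ and $0\in C_j\cap\operatorname{Int}B$, the formula for the conjugate of a sum [23, Theorem 2.8.7] gives
$$\sigma_{t_j}(v)=\min_{w\in X^*}\Big\{\sup_{y\in C_j}\langle w,y\rangle+\|v-w\|\Big\}.$$
Let $w_{i,j}$ attain this minimum for $v=v_i-v_j$. Both summands are nonnegative, so each is at most $\eta_i$. This proves the norm estimate, and also (15) on $C_j$. If $t_j<g(y)<\infty$, apply the latter to $(t_j/g(y))\,y\in C_j$. □

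**4.3.** We can now prove the characterization.

**Theorem.** *Let $g$ be a proper, lower semicontinuous, convex function attaining its minimum $m$ on a reflexive Banach space $X$. The following conditions are equivalent:*

*(i) $g$ is asymptotically symmetric.*

*(ii) For every kernel for $g$, every inexact orbit converges strongly.*

*(iii) For all $\varphi,\psi\in\Phi$ and every kernel for the objective*
$$G(x,x')=\varphi(g(x)-m)+\psi(g(x')-m)$$
*on $X\times X$, every exact orbit for $G$ converges strongly.*

*If (i) fails, then (ii) and (iii) fail for some everywhere finite $C^1$ kernels and some parameters $\omega_k\le1$. If, in addition, $X$ is superreflexive, then (ii) fails for a regular kernel.*

**Proof.** Theorem 3.3 and Lemma 2.4 show that (i) implies (ii) and (iii). Suppose that (i) fails, and adopt the normalization and notation of Lemma 4.2. The constants in the $O$-terms below depend only on $M$.

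*Failure of (ii).* Put
$$p_j=v_j+\sum_{i\ge j}(w_{i,i+1}-v_i+v_{i+1}),\qquad\beta_j=\tfrac12+2\sum_{i\ge j}\eta_i,$$
and let $\ell_j=\langle p_j,\cdot\rangle-\beta_j$. Then $p_j\rightharpoonup0$ and $p_j-p_{j+1}=w_{j,j+1}$. Moreover,
$$\ell_j(y_j)=\tfrac12+O(\eta),\qquad\ell_i(y_j)=-\tfrac12+O(\eta)\quad(i\ne j).$$
For small $\eta$, Lemma 4.1 applies with $x^j=y_j$ and $\kappa_i=\frac18$. It yields a kernel $f$, regular if $X$ is superreflexive, such that $D_f(\cdot,y_j)=f-\ell_j$.

For $y\in\operatorname{dom}g$, inequality (15) and $(g(y)-t_{j+1})_+\le g(y)$ give
$$
\begin{aligned}
D_f(y,y_j)-D_f(y,y_{j+1})&=2\eta_j-\langle w_{j,j+1},y\rangle\\
&\ge\frac{\eta_j}{t_{j+1}}\,[g(y_{j+1})-g(y)].
\end{aligned}
$$
This is (7) with $\omega_j=t_{j+1}/\eta_j\le1$. So $\{y_j\}$ is an inexact orbit. It is weakly null and $\|y_j\|\ge1/M$, so it does not converge strongly.

*Failure of (iii).* Put $c_0=1$ and $c_{j+1}=t_jc_j/2$. Then $\sum_{i>j}c_i\le t_jc_j$. Define
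$$\varphi(t)=\sum_{j\text{ even}}c_j(t-t_j)_+,\qquad\psi(t)=\sum_{j\text{ odd}}c_j(t-t_j)_+.$$
These functions belong to $\Phi$, because $t_j\to0$. For even $j$ let
$$Y_j=(y_j,0),\qquad V_j=(v_j,0),\qquad W_j=(w_{j,j+2},0),$$
and for odd $j$ place the same vectors in the second component. Set $\lambda_j=\eta_j/(t_{j+2}c_{j+2})\ge1$.

Keeping only the term of $G$ with index $j+2$ and using (15), we get
$$\langle W_j,\xi\rangle\le\eta_j+\lambda_jG(\xi)\qquad(\xi\in X\times X).$$
Only terms with index at least $j+3$ contribute to $G(Y_{j+1})$. Hence
$$\lambda_jG(Y_{j+1})\le\lambda_j\sum_{i>j+2}c_i\le\eta_j.$$
Finally, $\langle W_j,Y_{j+1}\rangle=0$, as the two vectors occupy different components. These three relations show that
$$W_j\in\partial_{2\eta_j}(\lambda_jG)(Y_{j+1}).$$

The Brøndsted–Rockafellar theorem [6] says that an $\varepsilon$-subgradient of a proper lower semicontinuous convex function at $y$ is within $\sqrt\varepsilon$ of a subgradient at some point within $\sqrt\varepsilon$ of $y$. Thus there are $\xi^{j+1}$ and $U_j\in\lambda_j\partial G(\xi^{j+1})$ with
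$$\|\xi^{j+1}-Y_{j+1}\|\le\sqrt{2\eta_j},\qquad\|U_j-W_j\|\le\sqrt{2\eta_j}.$$
Put $\xi^0=Y_0$. These bounds give $\langle U_j,\xi^{j+1}\rangle=O(\eta2^{-j})$. This number is nonnegative, since $0$ minimizes $G$.

Now define
$$p_j=V_j+V_{j+1}+\sum_{i\ge j}(U_i-V_i+V_{i+2}),$$
$$\beta_j=\tfrac12+\sum_{i\ge j}\big(\langle U_i,\xi^{i+1}\rangle+\eta_i\big),$$
and let $\ell_j=\langle p_j,\cdot\rangle-\beta_j$. The terms of both series are $O(\eta2^{-i})$. So $p_j\rightharpoonup0$, $p_j-p_{j+1}=U_j$, and
$$\ell_j(\xi^j)=\tfrac12+O(\eta),\qquad\ell_i(\xi^j)=-\tfrac12+O(\eta)\quad(j\notin\{i,i+1\}).$$
For the remaining pairs of indices,
$$\ell_{i+1}(\xi^{i+1})-\ell_i(\xi^{i+1})=-\langle U_i,\xi^{i+1}\rangle+\beta_i-\beta_{i+1}=\eta_i.$$
For small $\eta$, therefore, (12) holds with $\kappa_i=\eta_i/2$. Lemma 4.1 gives a kernel $f$ on $X\times X$ with
$$f'(\xi^j)-f'(\xi^{j+1})=U_j\in\lambda_j\partial G(\xi^{j+1}).$$
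Thus $\{\xi^j\}$ is an exact orbit with $\omega_j=1/\lambda_j\le1$. Since $\|\xi^j-Y_j\|\to0$, it converges weakly to $0$ but not strongly. □

**4.4.** By Theorem 4.3, the asymptotically symmetric objectives form the largest class which is closed under the two operations of Lemma 2.4 and on which the exact algorithm converges strongly for every kernel. The closure requirement matters, as the following example shows.

On $\ell^2$ let
$$g(x)=\sup_{i\ge1}\max\{b_ix_i,-a_ix_i\},$$
where $s_n=2^{-n^2}$, $a_i=s_{3i}$ and $b_i=s_{3i+1}$. Then $S=\{0\}$. For the unit vectors $e_n$ we have $\sigma_{b_n}(e_n)=1$ and $\alpha_{b_n}(e_n)=b_n/a_n\to0$. So $g$ is not asymptotically symmetric.

At the levels $t_n=s_{3n+2}$, however, the condition $g\le t_n$ places no restriction on the coordinates $i>n$ of a point of $B$. The first $n$ coordinates of a point of $A_{t_n}$ have norm at most $\rho_n=\sqrt n\,t_n/b_n$, and $\rho_n\to0$. Hence $A_{t_n}\subseteq-A_{t_n}+\rho_nB$. By Theorem 3.3(II), all exact orbits for $g$ converge strongly.

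Thus $G$ cannot be replaced by $g$ in Theorem 4.3(iii). For the exact algorithm applied to one fixed objective, and likewise for one fixed kernel, our conditions are sufficient and we do not claim a characterization.

**4.5.** We turn to question 3). A perturbation of Güler's example shows that strict convexity cannot replace asymptotic symmetry, even for the classical algorithm.

**Proposition.** *There is a strictly convex objective $g$ on $\ell^2$ such that $(\partial g)^{-1}$ is everywhere defined and single valued, while some exact orbit with $f=\frac12\|\cdot\|^2$ and $\omega_k=1$ does not converge strongly.*

**Proof.** By [16], there is an objective $g_0$ on $\ell^2$ with an exact orbit $\{x^k\}$, for this kernel and these parameters, which converges weakly but not strongly to a minimizer. Translate that minimizer to $0$. Then $\|x^k\|\searrow\delta>0$.

For $i\ge1$ and $s>0$, the number $N_i(s)$ of indices $k$ with $|x_i^k|\ge s$ is finite. Let $\chi_i$ be the even, strictly convex function with $\chi_i(0)=0$ and
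$$\chi_i'(a)=\delta2^{-i-1}\int_0^a\frac{e^{-s}}{1+N_i(s)}\,ds\qquad(a\ge0).$$
Interchanging sum and integral gives $\sum_k|\chi_i'(x_i^k)|\le\delta2^{-i-1}$. The function
$$h(x)=\sum_i\chi_i(x_i)+(\|x\|-\|x^0\|)_+^2$$
is continuous and strictly convex. The vectors $u_k=(\chi_i'(x_i^k))_i$ belong to $\partial h(x^k)$ and satisfy $\sum_k\|u_k\|\le\delta/2$.

The objective $g=g_0+h$ is strictly convex, grows at least quadratically, and has $0$ as its only minimizer. Hence $(\partial g)^{-1}$ is everywhere defined and single valued. The resolvent $J=(I+\partial g)^{-1}$ is nonexpansive, and $x^{k+1}=J(x^k+u_{k+1})$. Therefore $\|J^kx^0-x^k\|\le\delta/2$, and $\|J^kx^0\|\ge\delta/2$ for all $k$. A strong limit of the orbit $\{J^kx^0\}$ would be a fixed point of $J$ and hence equal to $0$. So the orbit does not converge strongly. □

## References

[1] H. H. Bauschke, J. Bolte, M. Teboulle: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Mathematics of Operations Research 42 (2017) 330–348.

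[2] H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal, J. D. Vanderwerff: A new proximal point iteration that converges weakly but not in norm, Proceedings of the American Mathematical Society 133 (2005) 1829–1835.

[3] H. H. Bauschke, T. T. Tung: FISTA converges only weakly, arXiv:2612.10287 (2026).

[4] H. Brézis: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).

[5] H. Brézis, P.-L. Lions: Produits infinis de résolvantes, Israel Journal of Mathematics 29 (1978) 329–345.

[6] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society 16 (1965) 605–611.

[7] R. E. Bruck: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, Journal of Functional Analysis 18 (1975) 15–26.

[8] M. N. Bùi, P. L. Combettes: Bregman forward-backward operator splitting, Set-Valued and Variational Analysis 29 (2021) 583–603.

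[9] D. Butnariu, A. N. Iusem: On a proximal point method for convex optimization in Banach spaces, Numerical Functional Analysis and Optimization 18 (1997) 723–744.

[10] D. Butnariu, A. N. Iusem: Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization, Kluwer, Dordrecht (2000).

[11] D. Butnariu, A. N. Iusem, C. Zălinescu: On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces, Journal of Convex Analysis 10 (2003) 35–61.

[12] Y. Censor, S. A. Zenios: Proximal minimization algorithm with D-functions, Journal of Optimization Theory and Applications 73 (1992) 451–464.

[13] G. Chen, M. Teboulle: Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM Journal on Optimization 3 (1993) 538–543.

[14] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

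[15] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte: Optimal complexity and certification of Bregman first-order methods, Mathematical Programming 194 (2022) 41–83.

[16] O. Güler: On the convergence of the proximal point algorithm for convex minimization, SIAM Journal on Control and Optimization 29 (1991) 403–419.

[17] Q. Jin, M. Zhong: Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms, Numerische Mathematik 127 (2014) 485–513.

[18] O. Nevanlinna, S. Reich: Strong convergence of contraction semigroups and of iterative methods for accretive operators in Banach spaces, Israel Journal of Mathematics 32 (1979) 44–58.

[19] Q. V. Nguyen: Variable quasi-Bregman monotone sequences, arXiv:1505.04460 (2015).

[20] H. Okochi: A note on asymptotic strong convergence of nonlinear contraction semigroups, Proceedings of the Japan Academy, Series A 56 (1980) 83–84.

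[21] S. Reich, S. Sabach: Two strong convergence theorems for a proximal method in reflexive Banach spaces, Numerical Functional Analysis and Optimization 31 (2010) 22–44.

[22] M. V. Solodov, B. F. Svaiter: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Analysis 7 (1999) 323–345.

[23] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, New Jersey (2002).
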